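# The Exact Cost of Compressed Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a smooth strongly convex function can be minimized when its gradient is available only at compressed models. Khaled and Richtárik proved that gradient descent with compressed iterates (GDCI) approaches a neighbourhood of the solution if the compression variance $\omega$ is $\mathcal O(1/\kappa)$, where $\kappa$ is the condition number. We show that dividing the iterate by $1+\omega$ before compression removes this restriction. The relative squared error then decreases to the level $\frac{(\kappa-1)^2\omega}{4\kappa+(\kappa+1)^2\omega}$ at the linear rate $\frac1{1+\omega}\big(\frac{\kappa-1}{\kappa+1}\big)^2$. Our main result is that both numbers are exactly optimal, for every $\kappa>1$ and $\omega>0$, among all randomized methods that evaluate the function only at compressed points. For an explicit interval of initial errors, the upper and lower bounds are equal after every number of iterations. We also find the optimal error level and rate for convex functions, and the sharp stability threshold of the original method.

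## 1 Introduction

In federated learning, a server and many devices cooperate to find
$$
x_*\in\arg\min_{x\in\mathbb R^d}f(x),
$$
where $f$ is the average of the losses held by the devices. A large model is often too expensive to transmit or store exactly, so the devices compute their gradients at a compressed copy. Khaled and Richtárik [11] isolated this feature in the method
$$
x_{k+1}=\mathcal C(x_k)-\gamma\nabla f(\mathcal C(x_k)),\tag{GDCI}
$$
where $\mathcal C$ is an unbiased random compressor with relative variance $\omega$. For an $L$-smooth, $\mu$-strongly convex $f$, with $\kappa=L/\mu$, $\gamma=\frac1{4L}$ and $\omega\le\frac1{73\kappa}$, their main theorem gives
$$
\mathbb E\|x_k-x_*\|^2\le\Big(1-\frac1{4\kappa}\Big)^k\|x_0-x_*\|^2+2\omega(18\kappa-1)\|x_*\|^2 .
$$

Chraibi et al. [4] weakened the condition to $\omega<\frac1{2\kappa}$. They obtained the rate $1-\frac1\kappa+2\omega$ and the neighbourhood $\frac{2\kappa\omega}{1-2\kappa\omega}\|x_*\|^2$. The relaxed and variance reduced methods in [4, 14] allow any $\omega$, but they evaluate gradients at uncompressed vectors accumulated from many messages. They therefore do not apply when the model given to the gradient computation must itself be compressed. Lower bounds for compressed communication, such as [9], likewise allow gradients at uncompressed points.

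**What remained open.** Particular algorithms with compressed models are known to have an irreducible error [7, 15]. Devolder, Glineur and Nesterov [5, 6] treat gradients at shifted points as an example of an inexact oracle, and show that fast methods accumulate the errors of such oracles. These results do not determine the smallest error achievable under the assumptions of [11], or how quickly it can be approached.

**Shrinking before compression.** We answer both questions. The optimal values are attained by
$$
y_k=\mathcal C\Big(\frac{x_k}{1+\omega}\Big),\qquad x_{k+1}=y_k-\gamma\nabla f(y_k),\tag{1}
$$
which we call *shrunk GDCI*. Like GDCI, it uses one compression and one gradient per iteration, and only the compressed vector $y_k$ has to be stored between iterations.

The factor $1/(1+\omega)$ is the standard way to turn an unbiased compressor into a contractive one [2]. The estimate we use for it is a special case of the shift recursion in [10] and [4]. Most of the work lies in the matching lower bound. It combines the maximum-type functions of Drori and Taylor [8] and the random rotation argument of [16, 3] with a new instance, in which the compression noise keeps the remaining coordinates of the solution hidden.

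## 2 Assumptions and Contributions

We use the setting of [11].

**Assumption 1.** The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $f-\frac\mu2\|\cdot\|^2$ is convex, where $0<\mu<L$. We write $\kappa=L/\mu$.

**Assumption 2.** Each call to $\mathcal C$ uses independent randomness, and for some $\omega>0$,
$$
\mathbb E\,\mathcal C(x)=x,\qquad \mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2\qquad\text{for all }x\in\mathbb R^d .
$$

For a stepsize $\gamma$, define
$$
p=\frac{\omega}{1+\omega},\qquad \rho=\max\{|1-\gamma\mu|,|1-\gamma L|\},\qquad \lambda=(1-p)\rho^2,\qquad \Theta=\frac{p\rho^2}{1-\lambda}.
$$

Our first result holds at every compression level.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<\gamma<2/L$. The iterates of (1) satisfy
$$
\mathbb E\|x_N-x_*\|^2\le\lambda^N\|x_0-x_*\|^2+(1-\lambda^N)\,\Theta\,\|x_*\|^2 .\tag{2}
$$

**Corollary 1.** For $\gamma=\frac2{L+\mu}$, inequality (2) holds with
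$$
\lambda=\frac1{1+\omega}\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,\qquad
\Theta=\frac{(\kappa-1)^2\omega}{4\kappa+(\kappa+1)^2\omega}<\min\Big\{1,\frac{\kappa\omega}4\Big\}.\tag{3}
$$

To state optimality, we define an *$N$-round method*. It knows $x_0$, $N$ and the parameters of the problem class. In round $n=1,\dots,N$, it chooses $v_n\in\mathbb R^d$ as a measurable function of a random seed and its earlier observations. It then observes
$$
y=\mathcal C(v_n),\qquad f(y),\qquad\nabla f(y).
$$
Finally it outputs any $\hat x\in\mathbb R^d$. Memory and computation are unrestricted, so momentum, error feedback, adaptive stepsizes and averaging over independent compressions are all allowed.

The minimax relative error is
$$
\mathcal R_N(\delta)=\sup_d\ \inf_{\text{methods}}\ \sup_{f,\,\mathcal C,\,x_0}\ \frac{\mathbb E\|\hat x-x_*\|^2}{\|x_*\|^2}.
$$
The inner supremum is over instances satisfying Assumptions 1 and 2 with $x_*\ne0$ and $\|x_0-x_*\|^2\le\delta\|x_*\|^2$. The following theorem is our main contribution.

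**Theorem 2.** Let $\lambda,\Theta$ be as in (3), and put $\bar\delta=\frac{2(1+\omega)\Theta}{1+2\omega+\Theta}>\Theta$. For every $N\ge1$,
$$
\mathcal R_N(\delta)=\Theta+\lambda^N(\delta-\Theta)\qquad\text{for all }\delta\in[\Theta,\bar\delta].\tag{4}
$$
Consequently, for every $\delta>\Theta$,
$$
\lambda^N\big(\min\{\delta,\bar\delta\}-\Theta\big)\le\mathcal R_N(\delta)-\Theta\le\lambda^N(\delta-\Theta).\tag{5}
$$

Thus $\Theta$ is the optimal neighbourhood and $\lambda$ is the optimal linear rate. Without compression, the optimal rate for the squared distance is $(1-\kappa^{-1/2})^2$ [8]. As $\omega\downarrow0$, however, $\lambda$ tends to the rate of ordinary gradient descent. Any positive compression variance therefore rules out acceleration in the final approach to the optimal error.

Acceleration may still help in an initial phase. For $\delta>\bar\delta$, we determine the factor multiplying $\lambda^N$ only up to the bounds in (5).

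The next theorem needs no strong convexity. Put
$$
\theta(S)=\frac{1+\sqrt{1+8S}}2,\qquad\Phi(S)=\frac1{2\theta(S)^2},\qquad S_N=\frac{1-(1-p)^N}{p}.
$$
The output below is modelled on the last step of the optimized gradient method of Kim and Fessler [12].

**Theorem 3.** Let $f$ be convex and $L$-smooth with a minimizer $x_*$, and let Assumption 2 hold. Run (1) with $x_0=0$ and $\gamma=2/L$. With $\theta=\theta(S_N)$, set
$$
\hat x=\frac{x_N}\theta+\Big(1-\frac1\theta\Big)\sum_{k=0}^{N-1}\frac{(1-p)^{N-1-k}}{S_N}\cdot\frac{y_k+x_{k+1}}2 .
$$
Then
$$
\mathbb Ef(\hat x)-f(x_*)\le\Phi(S_N)\,L\|x_*\|^2 .\tag{6}
$$
No $N$-round method satisfies (6), in all dimensions and for all such $f$ and $\mathcal C$, with a constant smaller than
$$
\Phi\bigg(\frac{1-\frac12(1-p)^{N+1}}p\bigg).\tag{7}
$$

Both constants exceed $\Phi(1/p)$ by an amount of order $(1+\omega)^{-N}$. The optimal error level for convex functions is therefore exactly
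$$
\Phi(1/p)\,L\|x_*\|^2=\frac{2L\|x_*\|^2}{\big(1+\sqrt{9+8/\omega}\big)^2}\le\frac{\omega L\|x_*\|^2}{4},
$$
and the optimal rate is exactly $1/(1+\omega)$. This bound contains no condition number, whereas converting the distance bounds of [11, 4] by smoothness gives $\mathcal O(\kappa\omega L\|x_*\|^2)$.

In the lower bounds above, the compressor is chosen together with $f$. The two error levels also persist for a single compressor known to the method. Write $v=(\zeta,v')\in\mathbb R\times\mathbb R^{d-1}$. Let $\mathcal C_\circ(v)=v$ if $|\zeta|\ge\sqrt\omega\|v'\|$. Otherwise, let $\mathcal C_\circ$ keep $v'$ and round $\zeta$ without bias to one of $\pm\sqrt\omega\|v'\|$. The variance is at most $\omega\|v'\|^2$, so Assumption 2 holds.

**Theorem 4.** Fix $L,\mu,\omega$ and $\varepsilon\in(0,1)$, and let $\Theta$ be as in (3). There is $c>0$ such that the following holds for all large $d$. For every method that starts at $0$ and uses $\mathcal C_\circ$ for at most $e^{cd}$ rounds:

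1. some $f$ satisfying Assumption 1 has $\mathbb E\|\hat x-x_*\|^2\ge(1-\varepsilon)\Theta\|x_*\|^2>0$;
2. some convex $L$-smooth $f$ has $\mathbb Ef(\hat x)-f(x_*)\ge(1-\varepsilon)\Phi(1/p)L\|x_*\|^2>0$.

Finally, we analyze the original method. The result shows that its restriction on $\omega$ cannot be removed by a better proof.

**Theorem 5.** Consider GDCI with stepsize $\gamma>0$ under Assumptions 1 and 2.

1. If $(1+\omega)\rho^2<1$, then $q=\rho\sqrt{\omega/(1-\rho^2)}<1$ and
$$
\mathbb E\|x_N-x_*\|^2\le\big(1-(1-q)(1-\rho^2)\big)^N\|x_0-x_*\|^2+\Big(\frac q{1-q}\Big)^2\|x_*\|^2 .
$$
For $\gamma=\frac2{L+\mu}$, there is an instance in $\mathbb R^2$ with $x_*\neq0$ whose error equals the last term for all $N$.
2. If $(1+\omega)\rho^2\ge1$, there is an instance with $\mathbb E\|x_N-x_*\|^2\to\infty$.

In particular, some constant stepsize keeps GDCI bounded in mean square on all instances if and only if $\omega<4\kappa/(\kappa-1)^2$.

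All proofs are in the supplementary material.

## 3 Numerical Comparison

The table lists the guaranteed neighbourhoods, divided by $\|x_*\|^2$, for $\kappa=161$. This is the condition number of the "a7a" problem in [11]. The entries are values of the formulas, not measurements. A dash means that the result does not apply. The last two columns use $\gamma=\frac2{L+\mu}$, and the bound of [4] measures the iterate just after compression.

| $\kappa\omega$ | GDCI [11] | GDCI [4] | GDCI, Theorem 5 | Shrunk GDCI (optimal) |
|---|---|---|---|---|
| 0.01 | 0.360 | 0.0204 | 0.00273 | 0.00246 |
| 0.16 | – | 0.471 | 0.0615 | 0.0380 |
| 0.32 | – | 1.78 | 0.153 | 0.0731 |
| 1 | – | – | 0.975 | 0.197 |
| 5 | – | – | can diverge | 0.545 |

For small $\kappa\omega$, the gain over [4] is a constant factor, and Theorem 2 shows that no larger gain is possible. For larger $\kappa\omega$, shrunk GDCI retains a guarantee better than the trivial output $0$, even where GDCI can diverge.

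---

# Supplementary Material

## 4 Basic Inequalities

A convex $L$-smooth function satisfies [13, Theorem 2.1.5]
$$
\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2 .\tag{8}
$$
Under Assumption 1, the map $y\mapsto\nabla f(y)-\frac{L+\mu}2y$ is $\frac{L-\mu}2$-Lipschitz. This is a rearrangement of [13, Theorem 2.1.12]. Since $|1-\gamma\frac{L+\mu}2|+\gamma\frac{L-\mu}2=\rho$, the triangle inequality gives
$$
\|y-\gamma\nabla f(y)-x_*\|\le\rho\|y-x_*\|.\tag{9}
$$
Let $K$ be the convex hull of finitely many points, which we call its generators. A point $A\in K$ is the Euclidean projection $\Pi_K(w)$ if and only if
$$
\langle V-A,w-A\rangle\le0\quad\text{for every generator }V.\tag{10}
$$
If $e$ is uniform on the unit sphere of an $m$-dimensional subspace, then for every fixed $v$ and $\tau>0$ [1, Lemma 2.2],
$$
\mathbb P\big(|\langle v,e\rangle|>\tau\|v\|\big)\le2\exp(-m\tau^2/2).\tag{11}
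$$
Throughout, $\xi$ denotes a uniformly random sign.

## 5 Five Lemmas

The first lemma is the only property of the compressor needed to analyze (1).

**Lemma 1.** Under Assumption 2, for all $x,u\in\mathbb R^d$,
$$
\mathbb E\|\mathcal C((1-p)x)-u\|^2\le(1-p)\|x-u\|^2+p\|u\|^2 .
$$

*Proof.* The left side is at most $\|(1-p)x-u\|^2+\omega(1-p)^2\|x\|^2$. Since $(1+\omega)(1-p)=1$, this equals $(1-p)\|x\|^2-2(1-p)\langle x,u\rangle+\|u\|^2$, which is the right side. ∎

Our hard functions are a special case of those in [8]. For a point $x_*$ and a polytope $K$, let
$$
f_K(y)=\frac\mu2\|y-x_*\|^2+\frac{L-\mu}2\max_{A\in K}\Big(\langle A,y-x_*\rangle-\frac14\|A\|^2\Big).\tag{12}
$$

**Lemma 2.** Let $0\le\mu<L$. The maximum in (12) is attained at $\Pi_K(2(y-x_*))$, and
$$
\nabla f_K(y)=\mu(y-x_*)+\frac{L-\mu}2\,\Pi_K(2(y-x_*)).
$$
The function $f_K$ is $L$-smooth and $\mu$-strongly convex. If $0\in K$, then $x_*$ minimizes it and $f_K(x_*)=0$.

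*Proof.* Completing the square identifies the unique maximizer, and Danskin's theorem gives the gradient. A maximum of affine functions is convex and $\Pi_K$ is nonexpansive, which gives strong convexity and smoothness. If $0\in K$, then $\Pi_K(0)=0$. ∎

**The hard instance.** Fix $0\le\mu<L$, $\omega>0$, $N\ge1$, and
$$
0\le\eta\le\frac{1-p}{1+p}=\frac1{1+2\omega}.\tag{13}
$$
For the rest of this section, $\rho=\frac{L-\mu}{L+\mu}$, $\lambda=(1-p)\rho^2$ and $\beta=\frac1\rho-1=\frac{2\mu}{L-\mu}$. Note that $\beta(2+\beta)=\rho^{-2}-1$.

A *frame* is an orthonormal family $e_0,\dots,e_{N+1},\nu_1,\dots,\nu_N$. Define nonnegative numbers $\alpha_k$ by
$$
\alpha_0=1,\qquad\alpha_k^2=\eta p\rho^2\lambda^{k-1}\quad(1\le k\le N).
$$
With $t_{-1}=0$, define for $0\le k\le N$
$$
t_k=\sum_{i=0}^k\alpha_ie_i,\qquad D_k=p\|t_{k-1}\|^2+\alpha_k^2,\qquad\sigma_k=\sqrt{p(1-p)}\,\|t_{k-1}\| .
$$
Choose $\Delta\ge0$ and $r>0$ as follows.

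- If $\mu>0$, let $\Delta=0$ and $r^2=D_N/(\beta(2+\beta))$.
- If $\mu=0$, let $\Delta=D_N$, $S=\|t_N\|^2/\Delta$ and $r^2=\theta(S)\Delta/4$.

In both cases $\beta\Delta=0$. Put
$$
x_0=e_0,\qquad x_*=t_N+re_{N+1},\qquad R=\|x_*\|,\qquad r_k=\|x_*-t_k\|,
$$
so that $r_N=r$. None of the scalars depends on the frame. Finally, define
$$
A_k^\pm=-p\,t_{k-1}-\alpha_ke_k+\beta(x_*-t_k)\pm\sigma_k\nu_k\quad(0\le k\le N),\qquad A_*=-\frac{\Delta}{2r}e_{N+1}.
$$
The term $\pm\sigma_0\nu_0$ is absent because $\sigma_0=0$, and we write $A_0=A_0^\pm$. Let
$$
K_k=\operatorname{conv}\{A_i^\pm:0\le i\le k\},\qquad K=\operatorname{conv}\big(K_N\cup\{0,A_*\}\big).
$$
The hard function is $f_K$. We will also use the vectors
$$
G_k^\pm=A_k^\pm-\beta x_*=-(p+\beta)t_{k-1}-(1+\beta)\alpha_ke_k\pm\sigma_k\nu_k .\tag{14}
$$

The third lemma collects the algebraic properties of this instance.

**Lemma 3.**

1. For $1\le k\le N$, we have $D_k=\Delta+\beta(2+\beta)r_k^2$.
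2. If $\mu>0$, then
$$
\frac{r_0^2}{R^2}=\frac{(1+\eta)\Theta}{1+\eta\Theta},\qquad\frac{r^2}{R^2}=\Theta+\lambda^N\Big(\frac{r_0^2}{R^2}-\Theta\Big).
$$
3. If $\mu=0$, then $S=\frac1p\big(1-\frac\eta{1+\eta}(1-p)^N\big)$, and for all $y$,
$$
f_K(y)\ge\Phi(S)LR^2-\frac{L\Delta}{4r}\langle y,e_{N+1}\rangle .
$$
4. The function $f_{K_k}$ depends on the frame only through $t_k$ and the vectors $G_i^\pm$ with $i\le k$. In particular, it depends only on frame vectors of index at most $k$.

*Proof.* (1) The identity holds for $k=N$ by definition. For $1\le k<N$,
$$
D_k-D_{k+1}=(1-p)\alpha_k^2-\alpha_{k+1}^2=(\rho^{-2}-1)\alpha_{k+1}^2=\beta(2+\beta)(r_k^2-r_{k+1}^2).
$$

(2) By part 1 and $\|t_{k-1}\|^2=R^2-r_{k-1}^2$,
$$
\rho^{-2}r_k^2=r_k^2+D_k=r_{k-1}^2+p\|t_{k-1}\|^2=(1-p)r_{k-1}^2+pR^2 .
$$
Unrolling this recursion gives the second formula. For $k=1$ it reads $r_0^2-\alpha_1^2=\rho^2(r_0^2+p)$, so
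$$
r_0^2=(1+\eta)\frac{p\rho^2}{1-\rho^2}=(1+\eta)\frac{\Theta}{1-\Theta}.
$$
The first formula follows from $R^2=1+r_0^2$.

(3) Here $\rho=1$, $\Delta=D_1=(1+\eta)p$ and $\|t_N\|^2=1+\eta(1-(1-p)^N)$, which gives $S$. Write $\theta=\theta(S)$, so that $2S=\theta^2-\theta$. Then $R^2=\Delta(S+\theta/4)=\Delta\theta(2\theta-1)/4$. Taking $A=A_*$ in (12) gives
$$
f_K(y)+\frac{L\Delta}{4r}\langle y,e_{N+1}\rangle\ge L\Big(\frac\Delta4-\frac{\Delta^2}{32r^2}\Big)=\frac{L\Delta(2\theta-1)}{8\theta}=\frac{LR^2}{2\theta^2}.
$$

(4) Substitute $A=\beta x_*+G$ in (12), with $G\in\operatorname{conv}\{G_i^\pm:i\le k\}$. Since $(L-\mu)\beta/2=\mu$, the terms containing $\langle x_*,y\rangle$ cancel. Also $\langle G,x_*\rangle=\langle G,t_k\rangle$. Therefore
$$
f_{K_k}(y)=\frac\mu2\|y\|^2-\frac{\mu(2+\beta)}4R^2+\frac{L-\mu}2\max_G\Big(\big\langle G,\,y-(1+\tfrac\beta2)t_k\big\rangle-\frac14\|G\|^2\Big).\qquad∎
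$$

The next lemma is the main step. Once noise has been added along $\nu_k$, a query that is nearly orthogonal to
$$
H_k=\operatorname{span}\{e_k,\dots,e_{N+1},\nu_k,\dots,\nu_N\}
$$
reveals no frame vector of index above $k$. This holds for queries of any size.

**Lemma 4.** There is $M<\infty$, independent of $d$ and of the frame, with the following property. Let $1\le k\le N$ and
$$
y=x+z+\zeta\nu_k,\qquad x\perp H_k,\qquad|\zeta|\ge\sqrt\omega\|x\|+M\|z\|.
$$
Then $f_K(y)=f_{K_k}(y)$ and $\nabla f_K(y)=\nabla f_{K_k}(y)$.

*Proof.* The reflection $\nu_k\mapsto-\nu_k$ preserves $K$, $K_k$ and $x_*$, so we may assume $\zeta\ge0$. Let $V$ be one of the generators $0$, $A_*$, or $A_j^\pm$ with $j>k$. We will find $s\in[0,1)$ such that $B=(1-s)A_k^++sA_0\in K_k$ satisfies
$$
\langle B-V,\ x+\sqrt\omega\|x\|\nu_k\rangle\ge0\quad\text{for all }x\perp H_k,\tag{15}
$$
$$
\langle B-V,\ 2x_*+A_i^\pm\rangle\le0\quad\text{for all }0\le i\le k.\tag{16}
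$$

*These inequalities imply the lemma.* We have $\langle B-V,\nu_k\rangle=(1-s)\sigma_k>0$. Let $M$ be the maximum of $\|B-V\|/((1-s)\sigma_k)$ over the finitely many pairs $(k,V)$. By (15),
$$
\langle B-V,y\rangle\ge(1-s)\sigma_kM\|z\|-\|B-V\|\,\|z\|\ge0 .
$$
Put $A=\Pi_{K_k}(2(y-x_*))$ and $U=2(y-x_*)-A$. Since $A$ is a convex combination of the $A_i^\pm$ with $i\le k$, (16) gives $\langle B-V,U\rangle\ge0$. Hence
$$
\langle V-A,U\rangle\le\langle B-A,U\rangle\le0 .
$$
By (10), $A$ is also the projection onto $K$, and Lemma 2 gives the conclusion.

It remains to prove (15) and (16). We use the identity $\sqrt\omega\,\sigma_k=p\|t_{k-1}\|$ and the notation
$$
m_l=-\langle A_l^\pm,x_*\rangle=D_l-\beta r_l^2 .
$$

*Case 1: $V\in\{0,A_*\}$.* Take $s=0$. The left side of (15) equals $-p\langle t_{k-1},x\rangle+p\|t_{k-1}\|\|x\|$, which is nonnegative.

For (16), we first check that
$$
\langle A_k^+,A_i^\pm\rangle\le D_k+\beta^2r_k^2\qquad(i\le k).
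$$
For $i=k$, the right side equals $\|A_k^\pm\|^2$. For $i<k$, each coordinate $e_l$ with $l<k$ contributes at most $p\alpha_l^2$. The coordinate $e_k$ contributes $-\beta\alpha_k^2$, and the remaining coordinates contribute $\beta^2r_k^2$ in total. This proves the bound.

By Lemma 3(1),
$$
\langle A_k^+,2x_*+A_i^\pm\rangle\le-D_k+\beta(2+\beta)r_k^2=-\Delta .
$$
On the other hand, $\langle V,2x_*+A_i^\pm\rangle$ equals $0$ for $V=0$, and equals $-\Delta(2+\beta)/2=-\Delta$ for $V=A_*$. This proves (16).

*Case 2: $V=A_j^\pm$ with $j>k$.* Put $P=A_k^+-V$ and $Q=A_0-V$. Their projections onto the span of the frame vectors of index at most $k$ are, respectively,
$$
-(1-p)\alpha_ke_k+\sigma_k\nu_k\qquad\text{and}\qquad-(1-p)e_0+(p+\beta)\sum_{l=1}^k\alpha_le_l .\tag{17}
$$
Let $h$ be the norm of the projection of $Q$ onto $H_k^\perp$, so that
$$
h^2=(1-p)^2+(p+\beta)^2\sum_{l=1}^{k-1}\alpha_l^2 .
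$$
Take $s=p/(h+p)$. Then $B-V$ is a positive multiple of $W=\frac hpP+Q$. Since $\|t_{k-1}\|\ge1$,
$$
\langle W,x+\sqrt\omega\|x\|\nu_k\rangle\ge h\|t_{k-1}\|\|x\|-h\|x\|\ge0,
$$
which is (15).

For (16), write $2x_*+A_i^\pm=(2+\beta)x_*+G_i^\pm$. We bound the contributions of $P$ and $Q$ separately. By Lemma 3(1), the sequences $D_l$ and $m_l=\Delta+\beta(1+\beta)r_l^2$ are nonincreasing for $l\ge1$. So is $\alpha_l$. Also $(1+\beta)\alpha_1^2=\eta p\rho$.

For $P$, we have $\langle P,x_*\rangle=m_j-m_k\le0$. By (14) and (17), $\langle P,G_i^\pm\rangle=0$ for $i<k$, and
$$
\langle P,G_k^\pm\rangle\le(1-p)(1+\beta)\alpha_k^2+\sigma_k^2=(1-p)(D_k+\beta\alpha_k^2)\le(1-p)(D_1+\beta\alpha_1^2)\le p(1-p)(1+\eta).
$$

For $Q$, we have
$$
\langle Q,x_*\rangle=m_j-m_0\le m_1-m_0=-(1-p)+\eta p\rho .
$$
In $\langle Q,G_i^\pm\rangle$, only the coordinate $e_0$ can contribute a positive amount. Hence $\langle Q,G_i^\pm\rangle\le(1-p)(1+\beta)$ for all $i\le k$. For $i=k$ we keep more terms:
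$$
\langle Q,G_k^\pm\rangle\le(1-p)(p+\beta)-(p+\beta)^2\sum_{l=1}^{k-1}\alpha_l^2=(1-p)(1+\beta)-h^2 .
$$

Adding these bounds and using $(2+\beta)\rho=1+\rho\le2$, we obtain
$$
\langle W,2x_*+A_i^\pm\rangle\le-(1-p)+2\eta p+\mathbf 1_{\{i=k\}}\big(h(1-p)(1+\eta)-h^2\big).
$$
Since $\eta\le1$, the last bracket is nonincreasing in $h$ on $[1-p,\infty)$. It is therefore at most $\eta(1-p)^2\le\eta(1-p)$. The whole expression is at most $-(1-p)+\eta(1+p)$, which is nonpositive by (13). ∎

The last lemma applies this property to arbitrary randomized methods. We build the function for a slightly smaller variance, and use the surplus noise to absorb accidental correlations with the hidden directions.

**Lemma 5.** Let $0<\omega'<\omega$, build the hard instance with $\omega'$ in place of $\omega$, and let $\tau\in(0,1)$.

1. For all large $d$ and every $N$-round method, there are a frame and a compressor satisfying Assumption 2 with parameter $\omega$ such that, on $f_K$,
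$$
\mathbb P\big(|\langle\hat x,e_{N+1}\rangle|\le\tau\|\hat x\|\big)\ge1-\tau .\tag{18}
$$
2. Take the instance with $N=1$ and $\eta=0$. There is $c>0$ such that, for all large $d$ and every method using $\mathcal C_\circ$ for at most $e^{cd}$ rounds, (18) holds for some frame.

*Proof.* Decreasing $\tau$ strengthens both claims, so we may assume
$$
M\tau\sqrt{2N+1}\le\sqrt\omega-\sqrt{\omega'} .\tag{19}
$$

(1) Call $v$ *$k$-blind* if $|\langle v,b\rangle|\le\tau\|v\|$ for every frame vector $b$ of index at least $k$. Let $k(v)$ be the least $k\in\{1,\dots,N\}$ for which $v$ is $k$-blind, and let $k(v)=N$ if there is none. Define
$$
\mathcal C(v)=v+\xi\sqrt\omega\|v\|\,\nu_{k(v)} .
$$
This compressor satisfies Assumption 2.

Suppose that $v$ is $k$-blind for $k=k(v)$, and split $v=x+z$ with $x\perp H_k$ and $z\in H_k$. Then $\|x\|\le\|v\|$ and $\|z\|\le\tau\sqrt{2N+1}\|v\|$. By (19) and Lemma 4, $f_K$ and $f_{K_k}$ have the same value and gradient at $\mathcal C(v)$.

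Fix $e_0$ and draw the rest of the frame uniformly. Consider an auxiliary run of the method, with the same seed and signs $\xi_n$ as the true run. In round $n$, let $k_n$ be the least $k\in\{1,\dots,n\}$ such that $|\langle v_n,b\rangle|\le\tau\|v_n\|$ for all frame vectors $b$ with index in $\{k,\dots,n-1\}$. The choice $k=n$ always qualifies. Answer with the point $v_n+\xi_n\sqrt\omega\|v_n\|\nu_{k_n}$, together with the value and gradient of $f_{K_{k_n}}$ at that point. Denote the output of this run by $v_{N+1}$.

By Lemma 3(4) and induction, $v_n$ is determined by the seed, the signs, and the frame vectors of index less than $n$. Conditionally on these, every frame vector of index at least $n$ is uniform on the unit sphere of a subspace of dimension at least $d-2N-1$. By (11), the event that $v_n$ is $n$-blind for all $n\le N+1$ has probability at least
$$
1-2(N+1)(2N+1)\exp\big(-(d-2N-1)\tau^2/2\big).
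$$
This exceeds $1-\tau$ for large $d$.

On this event, $k_n=k(v_n)$ and $v_n$ is $k_n$-blind for every $n\le N$. By induction, the auxiliary and true runs coincide, so the true output is $(N+1)$-blind. Thus (18) holds on average over frames, and hence for some frame.

(2) Let $\nu_1$ and $e_0$ be the first two coordinate vectors, and draw $e_1,e_2$ uniformly in their orthogonal complement. Since $\alpha_1=0$, Lemma 3(4) shows that $f_{K_1}$ does not depend on $e_1,e_2$. The auxiliary run with $\mathcal C_\circ$ and $f_{K_1}$ is therefore independent of them.

Every output of $\mathcal C_\circ$ has the form $v'+\zeta\nu_1$ with $v'\perp\nu_1$ and $|\zeta|\ge\sqrt\omega\|v'\|$. If $|\langle v',e_i\rangle|\le\tau\|v'\|$ for $i=1,2$, then by (19) Lemma 4 applies, with $z$ the projection of $v'$ onto $\operatorname{span}\{e_1,e_2\}$.

Take $c=\tau^2/4$. By (11), these inequalities hold in all rounds of the auxiliary run, and its output satisfies $|\langle\hat x,e_2\rangle|\le\tau\|\hat x\|$, except with probability at most $4(e^{cd}+1)\exp(-(d-2)\tau^2/2)$. This tends to $0$ as $d\to\infty$. Outside the exceptional event the two runs coincide, and averaging over frames finishes the proof. ∎

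## 6 Proof of Theorem 1

By (9) and Lemma 1,
$$
\mathbb E\big[\|x_{k+1}-x_*\|^2\mid x_k\big]\le\rho^2\,\mathbb E\big[\|y_k-x_*\|^2\mid x_k\big]\le\lambda\|x_k-x_*\|^2+p\rho^2\|x_*\|^2 .
$$
Since $p\rho^2=(1-\lambda)\Theta$, induction gives (2). Corollary 1 follows by substituting $\rho=\frac{\kappa-1}{\kappa+1}$. ∎

## 7 Proof of Theorem 2

Shrunk GDCI is an $N$-round method, so Corollary 1 gives the upper bounds in (4) and (5).

As $\eta$ ranges over $[0,\frac1{1+2\omega}]$, the ratio $\frac{(1+\eta)\Theta}{1+\eta\Theta}$ ranges over $[\Theta,\bar\delta]$. Choose $\eta$ so that it equals $\delta$. Build the hard instance with this $\eta$ and some $\omega'\in(0,\omega)$. Condition (13) still holds. Let $\Theta',\lambda'$ be the values in (3) for $\omega'$. Since $\Theta'<\Theta$, Lemma 3(2) gives
$$
\delta':=\frac{\|x_0-x_*\|^2}{R^2}=\frac{(1+\eta)\Theta'}{1+\eta\Theta'}\le\delta .
$$
Together with Lemma 2, this shows that the instance is admissible.

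Apply Lemma 5(1) with $\tau<r/R$. On the event in (18),
$$
\|\hat x-x_*\|\ge r-\tau\|\hat x\|\ge r-\tau R-\tau\|\hat x-x_*\| .
$$
Therefore
$$
\frac{\mathbb E\|\hat x-x_*\|^2}{R^2}\ge(1-\tau)\Big(\frac{r/R-\tau}{1+\tau}\Big)^2 .\tag{20}
$$
Letting $\tau\downarrow0$ and using Lemma 3(2), we get
$$
\mathcal R_N(\delta)\ge\frac{r^2}{R^2}=\Theta'+(\lambda')^N(\delta'-\Theta').
$$
Letting $\omega'\uparrow\omega$ proves (4). The lower bound in (5) follows because $\mathcal R_N$ is nondecreasing in $\delta$. ∎

## 8 Proof of Theorem 3

*Upper bound.* Normalize $L=1$ and $f(x_*)=0$. Put
$$
g_k=\nabla f(y_k),\qquad\psi_k=f(y_k)-\tfrac12\|g_k\|^2,\qquad u_k=y_k-g_k=\tfrac12(y_k+x_{k+1}).
$$
By (8), $\langle g_k,y_k-x_*\rangle\ge\psi_k+\|g_k\|^2$. Since $x_{k+1}=y_k-2g_k$, it follows that
$$
\|x_{k+1}-x_*\|^2+4\psi_k\le\|y_k-x_*\|^2 .
$$
The weights $\pi_k=(1-p)^{N-1-k}/S_N$ sum to one. Applying Lemma 1 and unrolling from $x_0=0$ gives
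$$
\mathbb E\Big[\|x_N-x_*\|^2+4S_N\sum_{k<N}\pi_k\psi_k\Big]\le\|x_*\|^2 .\tag{21}
$$
For every vector $w$, (8) gives $f(u_k+w)\le\psi_k+\frac12\|w\|^2$ and $f(x_*+w)\le\frac12\|w\|^2$. With $w=(x_N-x_*)/\theta$, the output is the convex combination
$$
\hat x=\frac1\theta(x_*+w)+\Big(1-\frac1\theta\Big)\sum_{k<N}\pi_k(u_k+w).
$$
By convexity and $\theta^2-\theta=2S_N$,
$$
f(\hat x)\le\frac{\|x_N-x_*\|^2}{2\theta^2}+\Big(1-\frac1\theta\Big)\sum_{k<N}\pi_k\psi_k=\frac1{2\theta^2}\Big(\|x_N-x_*\|^2+4S_N\sum_{k<N}\pi_k\psi_k\Big).
$$
Now (21) gives (6).

*Lower bound.* Build the hard instance with $\mu=0$, $\eta=\frac1{1+2\omega}$ and $\omega'\in(0,\omega)$. To control very large outputs, fix $a\in(0,1)$ and use
$$
f(y)=(1-a)f_K(y)+\frac{aL}2\max\{\|y\|-R,0\}^2 .
$$
This function is convex, $L$-smooth and nonnegative, and it vanishes at $x_*$. The added term does not depend on the frame. A method run on $f$ can therefore be simulated by a method run on $f_K$, and Lemma 5(1) applies.

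If $\|\hat x\|\ge R(1+a^{-1/2})$, then $f(\hat x)\ge LR^2/2\ge\Phi(S)LR^2$. Otherwise, on the event in (18), we have $|\langle\hat x,e_{N+1}\rangle|\le\tau R(1+a^{-1/2})$, and we use Lemma 3(3). For small $\tau$, the two cases give
$$
\mathbb Ef(\hat x)\ge(1-\tau)(1-a)\Big(\Phi(S)LR^2-\frac{L\Delta}{4r}\,\tau R\,(1+a^{-1/2})\Big).\tag{22}
$$
Let $\tau\downarrow0$, then $a\downarrow0$, then $\omega'\uparrow\omega$. Since $\frac\eta{1+\eta}=\frac{1-p}2$, Lemma 3(3) shows that $\Phi(S)$ tends to (7). ∎

## 9 Proof of Theorem 4

Use the hard instance with $N=1$, $\eta=0$ and variance $\omega'<\omega$. By Lemma 3, $r^2/R^2=\Theta'$ when $\mu>0$, and $S=(1+\omega')/\omega'$ when $\mu=0$.

The derivations of (20) and (22) use the method and the compressor only through (18), which Lemma 5(2) now supplies. Choose $\omega'$ close to $\omega$, then $a$ small, then $\tau$ small. The two bounds are then at least $(1-\varepsilon)\Theta$ and $(1-\varepsilon)\Phi(1/p)LR^2$, respectively. Take the smaller of the two resulting constants $c$. ∎

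## 10 Proof of Theorem 5

(1) By convexity of the squared norm, $\|x\|^2\le\frac1q\|x-x_*\|^2+\frac1{1-q}\|x_*\|^2$. Using (9), Assumption 2 and $\rho^2\omega=q^2(1-\rho^2)$, we get
$$
\begin{aligned}
\mathbb E\big[\|x_{k+1}-x_*\|^2\mid x_k\big]&\le\rho^2\big(\|x_k-x_*\|^2+\omega\|x_k\|^2\big)\\
&\le\big(1-(1-q)(1-\rho^2)\big)\|x_k-x_*\|^2+\frac{q^2(1-\rho^2)}{1-q}\|x_*\|^2 .
\end{aligned}
$$
Unrolling gives the stated bound.

For tightness, let $\gamma=\frac2{L+\mu}$ and $b=\frac q{1-q}$. In $\mathbb R^2$, take
$$
x_*=(1,0),\qquad x_0=(1+b,0),\qquad\mathcal C(x)=x+\xi\sqrt\omega\|x\|\,(0,1).
$$
The two possible values of $\mathcal C(x_0)-x_*$ are $z^\pm=(b,\pm\sqrt\omega(1+b))$, and $\|z^\pm\|^2=b^2(1+\omega/q^2)=b^2/\rho^2$.

Put $w=(b/\rho,0)$ and $K=\operatorname{conv}\{0,z^+-w,z^--w\}$. We have
$$
\langle z^\pm-w,z^\pm+w\rangle=0,\qquad\langle z^\mp-w,z^\pm+w\rangle=-2\omega(1+b)^2\le0 .
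$$
By (10), $\Pi_K(2z^\pm)=z^\pm-w$. By Lemma 2, one step of GDCI on $f_K$ gives
$$
x_1-x_*=\rho\big(z^\pm-\Pi_K(2z^\pm)\big)=\rho w=x_0-x_* .
$$
Thus $x_N=x_0$ and $\|x_N-x_*\|^2=b^2\|x_*\|^2$ for all $N$.

(2) Choose $\ell\in\{\mu,L\}$ with $|1-\gamma\ell|=\rho$. In one dimension, take $f(x)=\frac\ell2(x-1)^2$, $\mathcal C(x)=(1+\xi\sqrt\omega)x$ and $x_0=1$. Then $\mathbb Ex_k=1$ for all $k$, and
$$
\mathbb E(x_{k+1}-1)^2=(1+\omega)\rho^2\,\mathbb E(x_k-1)^2+\omega\rho^2 .
$$
This tends to infinity when $(1+\omega)\rho^2\ge1$.

Finally, the smallest value of $\rho$ over all stepsizes is $\frac{\kappa-1}{\kappa+1}$. For this value, $(1+\omega)\rho^2<1$ is equivalent to $\omega<4\kappa/(\kappa-1)^2$. ∎
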